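\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Cov}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\tran}{^{\top}}
\newcommand{\Dt}{\Delta t}
\newcommand{\xdt}{\boldsymbol{x}}
\newcommand{\gdt}{\boldsymbol{g}}
\newcommand{\xb}{\overline{\boldsymbol{x}}}
\newcommand{\gb}{\overline{\boldsymbol{g}}}
\newcommand{\ut}{\underline{t}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
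\DeclareMathOperator{\cov}{cov}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}

\title{Infinitely deep residual neural networks:\\ an It\^o formula approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual networks (ResNets) whose Gaussian parameters shrink at the Brownian rate converge to diffusion processes as their depth grows. Peluchetti and Favaro proved this by estimating the moments of one layer and invoking the Stroock--Varadhan theory of diffusion approximation. Later proofs compare the network with an Euler scheme. In this paper, we give a proof of less than a page that needs neither. If the parameters of each layer are switched on along their Brownian path, then the network becomes an It\^o process whose coefficients are uniformly close, up to a stopping time, to those of the limit. A second application of It\^o's formula bounds the error. The argument has no Taylor remainders, no moment estimates for the network and no tightness step. It covers fully-connected ResNets, convolutional ResNets and input-output Jacobians at once, and it gives uniform convergence in probability, up to explosion, for arbitrary and possibly degenerate covariances of the parameters.
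\end{abstract}

\section{Introduction}

In a residual network (ResNet), each layer adds a correction to the previous one \citep{he2016}. When the layers are many and the corrections are small and random, depth plays the role of time, and one expects a diffusion process in the limit. \citet{pf2020} proved this for the fully-connected ResNet
\[
\xdt_{t+\Dt}=\xdt_t+\phi\big(\Delta W_t\,\psi(\xdt_t)+\Delta b_t\big),
\]
whose weights and biases are increments of Brownian motions (BMs) with drift. Since the noise enters inside the activation $\phi$, the limiting stochastic differential equation (SDE) has an additional drift proportional to $\phi''(0)$. This convergence is the main theorem of \citet{pf2021}, who also extended it to convolutional ResNets and to Jacobians. Their proof expands $\phi$ at the origin and bounds the remainders in the first, second and fourth moments of a layer. The passage from one layer to the whole path is left to a theorem of \citet{nelson1990}, which rests on the tightness and martingale problem theory of \citet{sv2006} and takes uniqueness in law as a hypothesis.

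The other proofs known to us come from numerical analysis. If the weights multiply the activation from outside, then the network is itself an Euler scheme \citep{hayou2023,marion2025}. For weights inside the activation and $\psi$ the identity, \citet{cohen2021} and \citet{cont2022} obtained mean-square convergence by comparing the network with an Euler scheme and extending the analysis of \citet{higham2002}. The second of these works also treats backward propagation. The closest general result is due to \citet{armstrong2018}, who showed that the limit of a recursion driven smoothly by Brownian increments depends on two derivatives only; see also \citet{armstrong2020}. They too use a Taylor expansion and the convergence of the Euler scheme, under global bounds that are then removed by localization. Alternatively, one may insert a Taylor expansion into the mean-square convergence theorem of \citet{milstein2004} and localize as in \citet{protter2017}, or into the stability theory of \citet{kurtz1991}. Each of these routes has two parts: an estimate of the remainders of one step, and a convergence theorem that accumulates them.

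\subsection{Our contributions}

We replace the first part by an identity, and the second by a few lines. Inside a layer, we freeze the input and let the parameters grow from zero to their final value along the Brownian path. By It\^o's formula, the resulting process solves the limiting SDE, except that the coefficients are evaluated at slightly different points. We stop as soon as the parameters of the current layer leave a small ball. Until then, continuity alone gives a \emph{deterministic} bound on the perturbation of the coefficients, so there are no remainders to integrate. Brownian paths are uniformly continuous, so with high probability the parameters never leave the ball.

In this way we recover in full the fully-connected, convolutional and Jacobian theorems of \citet[Sections 3.1, 3.2 and 4]{pf2021}, without citing any limit theorem for Markov chains or numerical schemes. Convergence holds in probability rather than only in distribution, it needs no growth condition on $\phi$ and no moment of the input, and uniqueness in law is a consequence.

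The two devices that we combine are classical. The interpolation is the one by which \citet{mckean1960,mckean1969} constructed BMs on Lie groups, with the exponential map in place of the residual block. The error bound is a stopped Lyapunov function argument, as in \citet{khasminskii2012}. As a statement, our Theorem~\ref{thm:general} is a local and less demanding variant of the convergence theorem of \citet{armstrong2018}, without its mean-square rate. What we contribute is the short proof.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} states the convergence theorem for a general residual block and fixes the notation. Section~\ref{sec:resnets} applies it to fully-connected and convolutional ResNets, and Section~\ref{sec:jacobian} to Jacobians. Section~\ref{sec:discussion} discusses the scope of the method. All proofs are in Appendix~\ref{app:proofs}.

\section{Diffusion approximation of residual recursions, and notation}\label{sec:prelim}

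Let $\beta_t$ be a standard $m$-dimensional BM for a filtration $(\mathcal F_t)$ satisfying the usual conditions. We collect all the parameters in the process $\theta_t=\mu^\theta t+\sigma^\theta\beta_t$, where $\mu^\theta\in\R^m$ and $\sigma^\theta\in\R^{m\times m}$ are arbitrary, and we set $\Sigma^\theta=\sigma^\theta{\sigma^\theta}\tran$. Given a residual block $F:\R^n\times\R^m\to\R^n$ and an $\mathcal F_0$-measurable input $\xdt_0$, consider the network
\begin{equation}\label{eq:rec}
\xdt_{t+\Dt}=\xdt_t+F(\xdt_t,\theta_{t+\Dt}-\theta_t),\qquad t=0,\Dt,2\Dt,\dots
\end{equation}
A depth of $L$ layers on $[0,T]$ corresponds to $\Dt=T/L$. Let $\ut=\Dt\lfloor t/\Dt\rfloor$, and let $\xb_t=\xdt_{\ut}$ be the step interpolation of the layers. For a function $f(x,u)$, write
\[
\A f=\sum_i\mu^\theta_i\,\partial_{u_i}f+\frac12\sum_{i,j}\Sigma^\theta_{i,j}\,\partial_{u_i}\partial_{u_j}f,
\]
and define $a=\A F$ and $s=(\partial_uF)\,\sigma^\theta$. For fixed $x$, these are the drift and diffusion coefficients that It\^o's formula assigns to $F(x,\theta_t)$.

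\begin{assumption}[regularity of the residual block]\label{ass:block}
We have $F(x,0)=0$ for all $x$. The functions $F$, $\partial_uF$ and $\partial_u^2F$ exist and are continuous in $(x,u)$. The functions $a(\cdot,0)$ and $s(\cdot,0)$ are locally Lipschitz.
\end{assumption}

The limiting SDE is
\begin{equation}\label{eq:sde}
dx_t=a(x_t,0)\,dt+s(x_t,0)\,d\beta_t,\qquad x_0=\xdt_0.
\end{equation}
Solutions are understood up to their explosion time $\zeta\le\infty$: the path is continuous on $[0,\zeta)$, and it is unbounded there if $\zeta<\infty$. Thus $\tau_R=\inf\{t:\norm{x_t}\ge R\}$ increases to $\zeta$ as $R\uparrow\infty$. A solution is non-explosive on $[0,T]$ if $\zeta>T$ almost surely.

Besides It\^o's formula, and the fact that It\^o integrals of square-integrable integrands have mean zero, we use three textbook results.
\begin{enumerate}[a)]
\item An SDE with locally Lipschitz coefficients has a solution for any given BM and initial value, and $\zeta=\infty$ if the coefficients grow at most linearly \citep[Chapter IV]{ikeda1989}.
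\item If $Z_t$ is a continuous semimartingale with values in the square matrices, then each of the linear equations $dg_t=dZ_t\,g_t$ and $dg_t=g_t\,dZ_t$, with $g_0=\I$, has a unique solution, defined for all times \citep[Chapter V]{protter2005}.
\item A continuous local martingale started at $0$ with covariation matrix $t\,\I$ is a standard BM (L\'evy's characterization).
\end{enumerate}
The first two only ensure that the limits exist, and the third only serves to rewrite an SDE. None of them enters the proof of the next theorem.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:block}, let $x_t$ be any solution of \eqref{eq:sde}. Then, for all $T,R>0$,
\begin{equation}\label{eq:conv}
\sup_{t\le T\wedge\tau_R}\norm{\xb_t-x_t}\longrightarrow0\qquad\text{in probability as }\Dt\downarrow0.
\end{equation}
If $x_t$ is non-explosive on $[0,T]$, then the supremum may be taken over $[0,T]$, and $\xb$ converges in distribution to $x$ in the Skorohod space $\mathcal D([0,T],\R^n)$. If $\zeta=\infty$ almost surely, then it converges in distribution in $\mathcal D([0,\infty),\R^n)$.
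\end{theorem}

The reason is that, with $u_t=\theta_t-\theta_{\ut}$, the process $y_t=\xb_t+F(\xb_t,u_t)$ passes continuously through the layers and satisfies exactly
\begin{equation}\label{eq:key}
dy_t=a(\xb_t,u_t)\,dt+s(\xb_t,u_t)\,d\beta_t.
\end{equation}
Since $u_t$ is uniformly small, $(\xb_t,u_t)$ is close to $(y_t,0)$, and \eqref{eq:key} is a small perturbation of \eqref{eq:sde}.

The theorems of \citet{pf2021} also identify the instantaneous moments of a layer. Our convergence proof does not use them, but they follow from the same application of It\^o's formula.

\begin{proposition}\label{prop:moments}
Let Assumption~\ref{ass:block} hold, and suppose that for each $R$ there is $C$ such that $\norm{\partial_u^2F(x,u)}\le Ce^{C\norm u}$ for $\norm x\le R$ and all $u$. Then, as $\Dt\downarrow0$, uniformly for $x$ in compact sets,
\[
\frac{\E[\Delta\xdt_t\,|\,\xdt_t=x]}{\Dt}\to a(x,0),\quad
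\frac{\V[\Delta\xdt_t\,|\,\xdt_t=x]}{\Dt}\to (ss\tran)(x,0),\quad
\frac{\E[(\Delta\xdt_t)^4\,|\,\xdt_t=x]}{\Dt}\to0.
\]
\end{proposition}

\begin{remark}\label{rem:explosion}
Non-explosion is postulated in the diffusion approximation theorem used by \citet{pf2021}, and it is necessary for convergence in $\mathcal D([0,T],\R^n)$. Indeed, \eqref{eq:conv} gives
\[
\liminf_{\Dt\downarrow0}\ \Pr\Big(\sup_{t\le T}\norm{\xb_t}\ge R-1\Big)\ge\Pr(\zeta\le T)\qquad\text{for every }R.
\]
Hence $x_t$ is non-explosive on $[0,T]$ if and only if $\xb$ converges in distribution in that space. In the explosive case, \eqref{eq:conv} gives a precise meaning to convergence up to explosion.
\end{remark}

As for the remaining notation: $\Delta$ is the forward increment over one step; $\norm\cdot$ is the Euclidean norm of the entries of a vector, matrix or tensor; activation functions and the fourth power above act entry by entry; $\odot$ is the entrywise product; $\diag$ extracts the diagonal of a matrix as a vector; $\vect$ lists the entries of an array as a vector; $1_D$ is a vector of ones; $\V$ and $\Cov$ are covariance and cross-covariance matrices.

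\section{Infinitely deep ResNets}\label{sec:resnets}

We now apply Theorem~\ref{thm:general} under the hypotheses of \citet{pf2021}. Each layer has $D$ units, or channels, and each unit has $M$ inputs.

\begin{assumption}[distribution of the parameters]\label{ass:param}
The weights $W_t\in\R^{D\times M}$ and the biases $b_t\in\R^D$ are given by
\[
\vect(W_t)=\vect(\mu^W)\,t+\sigma^WB^W_t,\qquad b_t=\mu^bt+\sigma^bB^b_t,
\]
where $B^W_t$ and $B^b_t$ are independent standard BMs of dimensions $DM$ and $D$. The means $\mu^W,\mu^b$ and the square matrices $\sigma^W,\sigma^b$ are arbitrary constants. The input is deterministic, or independent of the BMs.
\end{assumption}

\begin{assumption}[activation functions]\label{ass:act}
We have $\psi\in C^2(\R)$, $\phi\in C^3(\R)$ and $\phi(0)=0$. For some $C$, $|\phi''(r)|+|\phi'''(r)|\le Ce^{C|r|}$ for all $r\in\R$.
\end{assumption}

Let $(\varepsilon^W,\varepsilon^b)$ have the law of $(W_1-\mu^W,b_1-\mu^b)$. For deterministic $x,x'\in\R^M$, set
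\begin{align*}
V(x,x')&=\Cov\big[\varepsilon^W\psi(x)+\varepsilon^b,\ \varepsilon^W\psi(x')+\varepsilon^b\big],\qquad V(x)=V(x,x),\\
\mu(x)&=\phi'(0)\big(\mu^W\psi(x)+\mu^b\big)+\tfrac12\phi''(0)\diag V(x).
\end{align*}

\subsection{Fully-connected ResNets}

Here $M=D$, and the layers $\xdt_t\in\R^D$ follow
\begin{equation}\label{eq:fc}
\xdt_{t+\Dt}=\xdt_t+\phi\big(\Delta W_t\,\psi(\xdt_t)+\Delta b_t\big).
\end{equation}
The next result contains the main theorem of \citet[Theorem 2]{pf2021}.

\begin{theorem}\label{thm:fc}
Under Assumptions~\ref{ass:param} and~\ref{ass:act}, the ResNet \eqref{eq:fc} has the following properties.
\begin{enumerate}[i)]
\item The three limits of Proposition~\ref{prop:moments} hold, with values $\mu(x)$, $\sigma^2(x)=\phi'(0)^2V(x)$ and $0$.
\item The functions $\mu$ and $\sigma^2$ are of class $C^2$, and $\sigma^2=SS\tran$ for a rectangular matrix function $S$ of class $C^2$.
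\item The conclusions of Theorem~\ref{thm:general} hold for the solution, started at $\xdt_0$, of
\begin{equation}\label{eq:fc_strong}
dx_t=\phi'(0)\big(dW_t\,\psi(x_t)+db_t\big)+\tfrac12\phi''(0)\diag V(x_t)\,dt.
\end{equation}
\item Let $V^{1/2}$ be any Borel $D\times D$ matrix function with $V^{1/2}(V^{1/2})\tran=V$. The SDE
\begin{equation}\label{eq:fc_weak}
dx_t=\mu(x_t)\,dt+\phi'(0)V(x_t)^{1/2}\,dB_t,\qquad x_0=\xdt_0,
\end{equation}
where $B_t$ is a standard $D$-dimensional BM, has a weak solution. Up to an enlargement of the probability space, it has the same weak solutions as \eqref{eq:fc_strong}. If a weak solution is non-explosive on $[0,T]$, then it is unique in law on $[0,T]$, and $\xb$ converges to it in distribution in $\mathcal D([0,T],\R^D)$. The same holds on $[0,\infty)$ if $\zeta=\infty$ almost surely.
\end{enumerate}
\end{theorem}

Since the convergence in iii) is in probability, several inputs require no further work.

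\begin{corollary}\label{cor:inputs}
Under Assumptions~\ref{ass:param} and~\ref{ass:act}, feed the inputs $\xdt_0^{(1)},\dots,\xdt_0^{(N)}$, jointly independent of the parameters, to the same ResNet \eqref{eq:fc}. If the corresponding solutions $x^{(i)}_t$ of \eqref{eq:fc_strong} are non-explosive on $[0,T]$, then the convergence on $[0,T]$ holds jointly in $i$, and the covariation matrices of the limits are
\[
d[x^{(i)},x^{(j)}]_t=\phi'(0)^2\,V(x^{(i)}_t,x^{(j)}_t)\,dt.
\]
\end{corollary}

\begin{remark}
The proofs of iii) and iv) use only that $\phi\in C^2(\R)$, that $\phi(0)=0$ and that $\psi$ is locally Lipschitz. As \citet{pf2021} observed, explosion is excluded if $\psi$ grows at most like a square root, or if $\psi$ grows at most linearly and $\phi''(0)=0$. In both cases the coefficients grow at most linearly.
\end{remark}

\begin{remark}
The smoothness that \citet{pf2021} verify, in order to obtain uniqueness in law, is that of $\mu$ and $\sigma^2$, as in ii). It cannot be required of a $D\times D$ square root. For instance, $D=3$, the identity $\psi$, independent standard weights and no biases give $V(x)=\norm x^2\I$. The derivative at $0$ of a $3\times3$ root would be a linear map $\Lambda$ with $\Lambda(x)\Lambda(x)\tran=\norm x^2\I$. Then $\det\Lambda$ would be continuous, odd and nowhere zero on the unit sphere, which is impossible. Part iv) needs no smoothness of the root.
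\end{remark}

\subsection{Convolutional ResNets}

A layer now consists of a vector $x_p\in\R^D$ at each of $P$ positions. For a $K\times K$ filter, let $M=K^2D$, and let $x_{\star p}\in\R^M$ be the patch centered at $p$. Every entry of a patch is either an entry of $x$ or a constant padding value. The network is
\begin{equation}\label{eq:cnn}
\xdt_{t+\Dt,p}=\xdt_{t,p}+\phi\big(\Delta W_t\,\psi(\xdt_{t,\star p})+\Delta b_t\big),\qquad p=1,\dots,P.
\end{equation}
Let $\mu_\star(x)\in\R^{PD}$ be the vector with blocks $\mu(x_{\star p})$, and let $V_\star(x)$ be the $PD\times PD$ matrix with blocks $V(x_{\star p},x_{\star p'})$.

\begin{theorem}\label{thm:cnn}
Under Assumptions~\ref{ass:param} and~\ref{ass:act}, parts i)--iv) of Theorem~\ref{thm:fc} hold for the ResNet \eqref{eq:cnn} in dimension $PD$, with $\mu_\star,V_\star$ in place of $\mu,V$, and with \eqref{eq:fc_strong} replaced by
\begin{equation}\label{eq:cnn_strong}
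dx_{t,p}=\phi'(0)\big(dW_t\,\psi(x_{t,\star p})+db_t\big)+\tfrac12\phi''(0)\diag V(x_{t,\star p})\,dt,\qquad p=1,\dots,P.
\end{equation}
\end{theorem}

\section{Infinitely deep ResNets' Jacobian}\label{sec:jacobian}

Backward propagation in the ResNet \eqref{eq:fc} is governed by the Jacobian $\gdt_t=\partial\xdt_t/\partial\xdt_0$. The pair $(\xdt_t,\gdt_t)$ is again a recursion of the form \eqref{eq:rec}, so no new estimate is needed. Let $x_t$ solve \eqref{eq:fc_strong}, let $\Gamma(x)_{i,j}=\cov[(\varepsilon^W\psi(x))_i,\varepsilon^W_{i,j}]$, and define, for $t<\zeta$,
\[
dZ_t=\big(\phi'(0)\,dW_t+\phi''(0)\,\Gamma(x_t)\,dt\big)\odot1_D\psi'(x_t)\tran,\qquad Z_0=0.
\]
The term $\Gamma(x_t)\,dt$ is written $d[W\psi(x)1_D\tran\odot W]_t$ by \citet[Section 4]{pf2021}.

\begin{theorem}\label{thm:jac}
Under Assumptions~\ref{ass:param} and~\ref{ass:act}, the matrix SDE
\begin{equation}\label{eq:jac}
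dg_t=dZ_t\,g_t,\qquad g_0=\I,
\end{equation}
has a unique solution on $[0,\zeta)$. The conclusions of Theorem~\ref{thm:general} hold for the step interpolation $(\xb_t,\gb_t)$ and the limit $(x_t,g_t)$, whose explosion time is $\zeta$.
\end{theorem}

In particular, $\gb$ converges in distribution to $g$ on any interval on which the forward process is non-explosive. The limit is also invertible.

\begin{corollary}\label{cor:inv}
Under the same assumptions, $g_t$ is invertible for all $t<\zeta$, and
\[
dg_t^{-1}=g_t^{-1}\big(-dZ_t+d[Z,Z]_t\big),\qquad\text{where }[Z,Z]_{i,j}=\textstyle\sum_l[Z_{i,l},Z_{l,j}].
\]
\end{corollary}

\section{Discussion}\label{sec:discussion}

We derived the large-depth limits of ResNets and of their Jacobians from the identity \eqref{eq:key}. In this derivation, the drift proportional to $\phi''(0)$ is the It\^o correction inside a layer, and it is already present at finite depth. The tails of $\phi$ play no role in the convergence because, before the stopping time, $\phi$ is only evaluated near the origin. The architecture enters only through the computation of two derivatives.

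The argument relies on the parameters being Brownian increments, as they are in the theorems considered here. For non-Gaussian parameters, the martingale problem remains the more flexible tool. Our constants depend on the width, and we have not treated the large-width statements that \citet[Section 5]{pf2021} present as heuristics.

\appendix
\section{Proofs}\label{app:proofs}

The whole convergence argument is the first proof below. The others compute coefficients and put the results in the form given by \citet{pf2021}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $u_t=\theta_t-\theta_{\ut}$ and $y_t=\xb_t+F(\xb_t,u_t)$. Since $F(x,0)=0$, we have $y_t=\xdt_t$ at the grid points, and by \eqref{eq:rec} the process $y_t$ is continuous. Between consecutive grid points, $\xb_t$ is constant and known at the left endpoint. It\^o's formula in the variable $u$ therefore gives \eqref{eq:key} on each such interval, and hence on $[0,\infty)$.

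Fix $0<\epsilon\le\delta\le1$. Let $\kappa\ge1$ be a Lipschitz constant for $a(\cdot,0)$ and $s(\cdot,0)$ on the ball $\norm x\le R+1$. By uniform continuity on compact sets, there is $\eta>0$ such that
\begin{equation}\label{eq:small}
\norm{F(x,u)},\quad\norm{a(x,u)-a(x,0)},\quad\norm{s(x,u)-s(x,0)}\ \le\ \epsilon
\end{equation}
whenever $\norm x\le R+1$ and $\norm u\le\eta$. Neither $\kappa$ nor $\eta$ depends on $\Dt$. Set
\[
z_t=y_t-x_t,\qquad v_t=\norm{z_t}^2+\epsilon^2,\qquad
\tau=T\wedge\tau_R\wedge\inf\{t:\norm{z_t}\ge\delta\ \text{or}\ \norm{u_t}>\eta\}.
\]
For $t<\tau$, both $x_t$ and $\xb_t=x_{\ut}+z_{\ut}$ lie in the ball, and
\begin{equation}\label{eq:gap}
\norm{\xb_t-x_t}=\norm{z_t-F(\xb_t,u_t)}\le\norm{z_t}+\epsilon.
\end{equation}
Subtracting \eqref{eq:sde} from \eqref{eq:key} gives $dz_t=\alpha_t\,dt+\gamma_t\,d\beta_t$, where $\alpha_t=a(\xb_t,u_t)-a(x_t,0)$ and $\gamma_t=s(\xb_t,u_t)-s(x_t,0)$. By \eqref{eq:small} and \eqref{eq:gap}, for $t<\tau$,
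\[
\norm{\alpha_t},\ \norm{\gamma_t}\ \le\ \epsilon+\kappa(\norm{z_t}+\epsilon)\ \le\ 3\kappa\sqrt{v_t}.
\]
A second application of It\^o's formula gives
\[
dv_t=\big(2z_t\tran\alpha_t+\norm{\gamma_t}^2\big)\,dt+2z_t\tran\gamma_t\,d\beta_t.
\]
Before $\tau$, the drift is at most $(6\kappa+9\kappa^2)v_t\le cv_t$, where $c=15\kappa^2$, and the stochastic integrand is bounded. Hence $e^{-ct}v_t$ has non-positive drift, and $\E[e^{-c\tau}v_\tau]\le v_0=\epsilon^2$. By Markov's inequality, $\Pr(\norm{z_\tau}\ge\delta)\le e^{cT}\epsilon^2/\delta^2$.

Suppose that $\norm{z_\tau}<\delta$ and $\sup_{t\le T}\norm{u_t}\le\eta$. Then $\tau=T\wedge\tau_R$, by the continuity of $z_t$. Moreover, \eqref{eq:gap} also holds at $t=\tau$, because either $u_\tau=0$ or $\underline\tau<\tau$. Therefore
\[
\Pr\Big(\sup_{t\le T\wedge\tau_R}\norm{\xb_t-x_t}>2\delta\Big)\le\frac{e^{cT}\epsilon^2}{\delta^2}+\Pr\Big(\sup_{t\le T}\norm{u_t}>\eta\Big).
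\]
The last term vanishes as $\Dt\downarrow0$, since the paths of $\theta$ are uniformly continuous on $[0,T]$. As $c$ does not depend on $\epsilon$, letting $\epsilon\downarrow0$ afterwards proves \eqref{eq:conv}.

If $\zeta>T$ almost surely, then $\Pr(\tau_R\le T)\to0$ as $R\uparrow\infty$, so $\tau_R$ can be removed. The statements in distribution follow, because uniform convergence on $[0,T]$, or on every bounded interval, implies convergence in the corresponding Skorohod space.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Given $\xdt_t=x$, the increment $\Delta\xdt_t$ has the law of $F(x,\theta_{\Dt})$. Let $f$ be one of $F_i$, $F_iF_j$ and $F_i^4$, so that $f(x,0)=0$. Integrating the bound on $\partial_u^2F$ from $u=0$ shows that $f$ and its first two derivatives in $u$ grow at most exponentially in $u$, uniformly for $\norm x\le R$. Gaussian vectors have all exponential moments, so the stochastic integral in It\^o's formula has mean zero, and
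\[
\frac{\E[f(x,\theta_{\Dt})]}{\Dt}=\frac1{\Dt}\int_0^{\Dt}\E[\A f(x,\theta_r)]\,dr.
\]
The random variable $\sup_{\norm x\le R}|\A f(x,\theta_r)-\A f(x,0)|$ tends to $0$ almost surely as $r\downarrow0$, and it is bounded in $L^2$ for $r\le1$. Its mean thus tends to $0$, and the display converges to $\A f(x,0)$ uniformly for $\norm x\le R$. Since $F(x,0)=0$, this limit equals $a_i(x,0)$, $(ss\tran)_{i,j}(x,0)$ and $0$ in the three cases. Finally, the covariance differs from the second moment by a product of two means, which is $O(\Dt^2)$.
\end{proof}

To pass from one square root of a covariance to another, we use a classical change of BM \citep[Chapter 4]{sv2006}, whose proof we include.

\begin{lemma}\label{lem:root}
Let $S$ and $\rho$ be locally bounded Borel functions on $\R^n$, with values in $\R^{n\times m}$ and $\R^{n\times k}$, such that $SS\tran=\rho\rho\tran$. Let $x_t$ be continuous and adapted on $[0,\zeta)$. After adjoining an independent BM, there is a standard $k$-dimensional BM $B_t$ for the enlarged filtration such that $\rho(x_t)\,dB_t=S(x_t)\,d\beta_t$ on $[0,\zeta)$.
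\end{lemma}

\begin{proof}
Let $\rho^+$ be the Moore--Penrose inverse, which is a Borel function of $\rho$. Set $Q=\rho^+S$ and $\Pi=\rho^+\rho$. Then $\Pi$ is an orthogonal projection, $\rho\Pi=\rho$ and $QQ\tran=\Pi\Pi\tran=\Pi$. Also $\rho Q=S$, because $S$ and $\rho$ have the same range. Evaluate $Q$ and $\Pi$ at $x_t$ for $t<\zeta$, and set both to $0$ afterwards. With an independent $k$-dimensional BM $\beta'_t$, define $dB_t=Q\,d\beta_t+(\I-\Pi)\,d\beta'_t$ and $B_0=0$. The covariation matrix of $B_t$ is $t\,\I$, so $B_t$ is a BM, and $\rho\,dB_t=S\,d\beta_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fc}, Corollary~\ref{cor:inputs} and Theorem~\ref{thm:cnn}]
The ResNet \eqref{eq:fc} is the case $P=K=1$ of \eqref{eq:cnn}, so we treat the latter. Take $\theta_t=(\vect(W_t),b_t)$ and $\beta_t=(B^W_t,B^b_t)$, with the filtration generated by $\beta_t$ and the inputs. For $u=(\vect(w),u^b)$, the pre-activations $(w\psi(x_{\star p})+u^b)_{p\le P}$ are linear in $u$. Write them as $H(x)u$. The matrix $H(x)$ is of class $C^2$ in $x$, and $H\Sigma^\theta H\tran=V_\star$. The network is \eqref{eq:rec} with $F(x,u)=\phi(H(x)u)$. If $H_i$ is the $i$-th row of $H(x)$, then
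\[
\partial_uF_i=\phi'(H_iu)\,H_i,\qquad\partial_u^2F_i=\phi''(H_iu)\,H_i\tran H_i.
\]
Consequently,
\[
a(x,0)=\phi'(0)H(x)\mu^\theta+\tfrac12\phi''(0)\diag V_\star(x)=\mu_\star(x),\qquad s(x,0)=\phi'(0)H(x)\sigma^\theta.
\]
This proves ii), with $S=s(\cdot,0)$. It also verifies Assumption~\ref{ass:block} and, by the growth bound on $\phi''$, the hypothesis of Proposition~\ref{prop:moments}, which gives i). The SDE \eqref{eq:sde} reads $dx_t=\phi'(0)H(x_t)\,d\theta_t+\frac12\phi''(0)\diag V_\star(x_t)\,dt$, which is \eqref{eq:cnn_strong}. It has a solution by a), and Theorem~\ref{thm:general} gives iii).

For iv), let $\rho=\phi'(0)V_\star^{1/2}$, so that $\rho\rho\tran=SS\tran$ and $\norm\rho=\norm S$ is locally bounded. By Lemma~\ref{lem:root}, a solution of \eqref{eq:cnn_strong} is a weak solution of $dx_t=\mu_\star(x_t)\,dt+\rho(x_t)\,dB_t$. Conversely, take any weak solution of the latter SDE with the given initial law. The same lemma, with $S$ and $\rho$ exchanged, provides a BM $\beta_t$, independent of $x_0$, for which it solves \eqref{eq:sde}. The network built from this $\beta_t$ and $x_0$ has the law of the original one, and Theorem~\ref{thm:general} applies to it. Thus every non-explosive weak solution is the limit in distribution of $\xb$. If there is one, then all weak solutions are non-explosive by Remark~\ref{rem:explosion}, and so all have the same law.

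For Corollary~\ref{cor:inputs}, finitely many sequences that converge in probability converge jointly. The covariation is $S(x^{(i)}_t)S(x^{(j)}_t)\tran dt=\phi'(0)^2V(x^{(i)}_t,x^{(j)}_t)\,dt$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
Applying b) to $Z_{t\wedge\tau_R}$ for every $R$ defines $g_t$ uniquely on $[0,\zeta)$. The pair $(x_t,g_t)$ is continuous there, so its explosion time is $\zeta$. By the chain rule, $(\xdt_t,\gdt_t)$ follows \eqref{eq:rec} from $(\xdt_0,\I)$, with the block $(F(x,u),G(x,u)g)$, where
\[
G(x,u)_{i,j}=\phi'(H_iu)\,w_{i,j}\,\psi'(x_j).
\]
This block vanishes at $u=0$. Since $\phi\in C^3(\R)$, it is jointly continuous together with its first two derivatives in $u$. At $u=0$ the factor $w_{i,j}$ vanishes, so the product rule gives
\begin{align*}
\partial_uG_{i,j}(x,0)\,\sigma^\theta d\beta_t&=\phi'(0)\,(dW_t-\mu^Wdt)_{i,j}\,\psi'(x_j),\\
\A G_{i,j}(x,0)&=\Big(\phi'(0)\mu^W_{i,j}+\phi''(0)\cov\big[(\varepsilon^W\psi(x)+\varepsilon^b)_i,\varepsilon^W_{i,j}\big]\Big)\psi'(x_j).
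\end{align*}
The covariance equals $\Gamma(x)_{i,j}$, because $\varepsilon^b$ and $\varepsilon^W$ are independent. Hence, for this block, \eqref{eq:sde} is the system formed by \eqref{eq:fc_strong} and \eqref{eq:jac}. Its coefficients are polynomials in the entries of $\psi(x)$, $\psi'(x)$ and $g$, so they are locally Lipschitz. Assumption~\ref{ass:block} holds, and Theorem~\ref{thm:general} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inv}]
This is the usual inversion of a stochastic exponential. By b), as above, the equation $dh_t=h_t(-dZ_t+d[Z,Z]_t)$ with $h_0=\I$ has a solution on $[0,\zeta)$. By It\^o's product rule,
\[
d(h_tg_t)=h_t\big(-dZ_t+d[Z,Z]_t\big)g_t+h_t\,dZ_t\,g_t-h_t\,d[Z,Z]_t\,g_t=0.
\]
Therefore $h_tg_t=\I$ for all $t<\zeta$.
\end{proof}

\end{document}
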